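\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Vs}{V_{\rm sep}}
\newcommand{\Vc}{V_{\rm cvx}}
\newcommand{\T}{^{\mathsf T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The price of separate tail calibration in conformal prediction regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prediction interval has two tails. Calibrating them separately, at
well-chosen levels that add up to the target miscoverage, costs no length to
first order. For a response in \(\R^d\) the same construction intersects
separately calibrated half-spaces, and the number of directions, the directions
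themselves and their levels can all be chosen. We determine how much the best
such region loses against the smallest convex region with the same coverage.
This price is measured by the \(d\)th root of the volume ratio. Under
multivariate regular variation with tail index \(\xi\), and with opposite tail
scales in ratio at least \(\gamma\), the possible prices fill an interval whose
endpoints have orders
\[
1+\gamma d^{\min(\xi,1)}\qquad\text{and}\qquad
d^{\xi}\{1+d\min(\xi,1)\}^{1/2}.
\]
For \(\xi\ge1\) we find the sharp constant at the lower endpoint: every tail
pays at least \(\gamma d\{1+\gamma^{1/(1+\xi)}\}^{-1-\xi}\). Independent
coordinates attain this bound asymptotically, with a simplex whose allocation
is the scalar optimum for the ratio \(\gamma d\). For \(\xi\le1/2\), independent
coordinates instead have the worst possible order. An empirical rule attains the
optimal allocated volume, and \(2d\) directions suffice up to a dimension-free
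factor.
\end{abstract}

\noindent
\textbf{Keywords:} Bonferroni inequality; Conformal prediction; Convex
geometry; Multivariate regular variation; Prediction region; Tail allocation.

\section{Introduction}
\label{sec:intro}

A vector-valued response can leave a prediction region in many directions. One
component may be too small, a total too large, or a contrast too extreme. Each
of these errors is the event that a linear function of the response exceeds a
threshold. If every threshold is calibrated at its own level, and the levels add
up to the target miscoverage \(\alpha\), the resulting polytope has marginal
coverage together with an itemized account of its errors. We ask how much volume
this account costs.

Split conformal calibration supplies the one-sided guarantees (Vovk et al.,
2005; Cuonzo and Deliu, 2026). For a scalar response, Wang (2026) found how the
allocation between the two tails determines length. With tail index \(\xi\),
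lower-to-upper scale ratio \(\gamma\), and a fraction \(c\) of the miscoverage
assigned to the upper tail, the normalized length tends to
\begin{equation}
\label{eq:g}
g_\gamma(c)=c^{-\xi}+\gamma(1-c)^{-\xi},\qquad
g^\ast(\gamma)=\min_c g_\gamma(c)=\{1+\gamma^{1/(1+\xi)}\}^{1+\xi}.
\end{equation}
The optimized interval is as short, to first order, as any interval with the
same coverage. The reason is special to the line: an interval has only two
sides, and a response cannot miss both. In higher dimensions, each additional
face improves the shape of the region but draws on the same error budget.

Coordinatewise Bonferroni calibration is a standard baseline for multiple
outputs (Stankevi\v{c}i\=ut\.e et al., 2021), and Calafiore (2026) allocates
risk over separately calibrated blocks. Its conservativeness is documented by
Dheur et al.\ (2025) and Fan and Sesia (2025), while jointly calibrated methods
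minimize volume over flexible shapes (Braun et al., 2025). Envelopes of
directional quantiles at a common level are studied by Kong and Mizera (2012)
and, for heavy tails, by He and Einmahl (2017). To our knowledge, none of this
work optimizes a Bonferroni construction over all finite sets of directions, or
bounds the loss that remains. Once directions and levels are chosen optimally,
how much larger is a separately calibrated region than the smallest convex
region?

The answer is governed by the parameters in \eqref{eq:g} together with the
dimension. We measure size by the volume radius, the \(d\)th root of volume. For
symmetric tails and fixed \(\xi\), the ratio of volume radii is always between
the orders \(d^{\min(\xi,1)}\) and \(d^{\xi+1/2}\), and both orders occur.
Dividing \(\alpha\) among about \(d\) tails suggests the order \(d^\xi\), so this
guess can be wrong in either direction. Asymmetry lowers the least possible
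price in proportion to \(\gamma\). For \(\xi\ge1\), that least price is
asymptotically \(\gamma d/g^\ast(\gamma)\), so the scalar optimum reappears as a
sharp constant in high dimension.

The bounds on orders use classical volume inequalities, chiefly those of Meyer
and Pajor (1988), Ball and Pajor (1990) and Kashin (1977). Those results concern
symmetric bodies, whereas the region that attains the sharp constant is a
simplex. For the constant we prove a one-sided volume inequality by an entropy
argument. It builds on the representation of polytope volumes by exponential
variables (Barvinok and Hartigan, 2010; Barvinok and Rudelson, 2021), and is
related to the bounds for hyperplane sections of a simplex of Tang (2024) and
Ambrus and G\'argy\'an (2026).

\section{Tail-allocated conformal regions}
\label{sec:method}

\subsection{Construction and finite-sample validity}

Let \(Y\in\R^d\), and take independent fitting and calibration samples of sizes
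\(n\) and \(m\) from its distribution. An \emph{allocation} is a finite list
\(\mathcal A=(u_j,c_j)_{j\le N}\) of unit vectors and positive fractions with
\(\sum_jc_j\le1\).

For a direction \(u\) and a fraction \(c\), let \(\widehat q(u,c)\) be the order
statistic of rank \(\lceil n(1-c\alpha)\rceil\) of the fitting projections
\(\ip{u}{Y_i}\). Let \(\widehat t(u,c)\) be the larger of \(\widehat q(u,c)\) and
the calibration order statistic of rank \(\lceil(m+1)(1-c\alpha)\rceil\), which
is infinite if this rank exceeds \(m\). The calibrated region is
\[
\widehat C_{\mathcal A}=\{y:\ip{u_j}{y}\le\widehat t(u_j,c_j),\ j=1,\ldots,N\}.
\]
Using \(\widehat q\) in place of \(\widehat t\) gives the fitted region. For
\(d=1\) this is the construction of Wang (2026), up to the rounding of ranks,
and its guarantee carries over.

\begin{proposition}
\label{prop:valid}
Suppose \(\mathcal A\) is a function of the fitting sample. Given that sample,
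\(\pr\{\ip{u_j}{Y_{\rm new}}>\widehat t(u_j,c_j)\}\le c_j\alpha\) for each \(j\),
and \(\pr(Y_{\rm new}\in\widehat C_{\mathcal A})\ge1-\alpha\).
\end{proposition}

The first claim is the usual rank bound for \(m+1\) exchangeable projections,
and the second follows by summing over \(j\). A bounded region needs \(d+1\)
finite thresholds, and hence \(\alpha\ge(d+1)/(m+1)\).

The \emph{empirical allocation rule} minimizes the volume of the fitted region
over a finite set of candidate allocations. We require only that, as the samples
grow, every fixed allocation be a limit of candidates with the same number of
directions.

\subsection{The limiting allocation problem}

Assume that \(Y\) is multivariate regularly varying with tail index \(\xi>0\)
(Resnick, 2007), and put \(p=1/\xi\). Thus, for some scale
\(U(\alpha)\to\infty\),
\[
\alpha^{-1}\pr\{Y/U(\alpha)\in A\}\longrightarrow\nu(A)\qquad(\alpha\downarrow0)
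\]
for Borel sets \(A\) bounded away from the origin with \(\nu(\partial A)=0\).
Here \(\nu\) is the image of \(H(d\theta)\times pr^{-p-1}dr\) under
\((\theta,r)\mapsto r\theta\), for a finite angular measure \(H\). It is
convenient to allow \(H\) any compact support in \(\R^d\). Every such \(H\)
occurs, since a vector with law proportional to \(H\) can be multiplied by an
independent Pareto variable.

Let \(\|\cdot\|_K\) be the gauge of a convex body \(K\) with the origin in its
interior. Then
\[
\Lambda(a):=\nu\{y:\ip ay>1\}=\int\ip a\theta_+^p\,dH,\qquad
\nu(K^{\rm c})=\int\|\theta\|_K^p\,dH .
\]
The tail scale in direction \(u\) is \(s(u)=\Lambda(u)^\xi\). For
\(0<\gamma\le1\), let \(\mathcal H_\gamma\) be the class of angular measures with
\[
s(-u)\ge\gamma s(u)>0\qquad\text{for all }u\ne0.
\]
Any \(H\) with a positive scale in every direction belongs to some
\(\mathcal H_\gamma\), and we consider only such \(H\). When \(d=1\), this is the
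case of comparable tails.

The limiting region of an allocation is
\(P_{\mathcal A}=\{y:\ip{u_j}y\le s(u_j)c_j^{-\xi}\text{ for all }j\}\). With
\(a_j=c_j^\xi u_j/s(u_j)\), it equals
\(P(a)=\{y:\ip{a_j}y\le1\text{ for all }j\}\), and \(\Lambda(a_j)=c_j\). Define
\[
\Vs=\inf\Big\{\vol P(a):\sum_j\Lambda(a_j)\le1\Big\},\qquad
\Vc=\inf\{\vol K:\nu(K^{\rm c})\le1\}.
\]
The first infimum is over finite lists of any length, and the second over convex
bodies with the origin in their interior.

\begin{theorem}
\label{thm:limit}
Let \(\alpha\to0\), \(n\alpha\to\infty\) and \(m\alpha\to\infty\).

(i) For any allocations, random or not and of any length, and any
\(\varepsilon>0\),
\[
\pr\{\vol(\widehat C_{\mathcal A})/U(\alpha)^d<\Vs-\varepsilon\}\longrightarrow0 .
\]
Under the empirical allocation rule,
\(\vol(\widehat C_{\mathcal A})/U(\alpha)^d\to\Vs\) in probability.

(ii) The infimum of \(\vol C\) over closed convex sets with
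\(\pr(Y\in C)\ge1-\alpha\) is \(U(\alpha)^d\{\Vc+o(1)\}\).
\end{theorem}

The number of directions causes no difficulty, because a face with a very small
fraction lies too far out to touch a region of bounded volume. The benchmark in
(ii) is also approached by a valid procedure, namely split calibration of the
single score \(\|Y\|_K\) for a nearly optimal \(K\). We therefore call
\[
\rho(H)=(\Vs/\Vc)^{1/d}
\]
the \emph{price} of separate calibration. It is unchanged by invertible linear
maps of the response and by rescaling \(H\). The union bound gives \(\rho\ge1\),
with equality when \(d=1\).

\section{Dimension, tail index and tail balance}
\label{sec:price}

\subsection{The range of the price}

Write \(\xi_0=\min(\xi,1)\). The notation \(A\asymp B\) means that
\(C^{-1-\xi}\le A/B\le C^{1+\xi}\) for an absolute constant \(C\). In particular,
the implied constants are absolute when \(\xi\le1\).

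\begin{theorem}
\label{thm:range}
For every \(d\ge1\), \(\xi>0\) and \(\gamma\in(0,1]\), the values of \(\rho\) on
\(\mathcal H_\gamma\) form an interval, whose endpoints satisfy
\[
\rho_{\min}\asymp1+\gamma d^{\xi_0},\qquad
\rho_{\max}\asymp d^\xi(1+d\xi_0)^{1/2}.
\]
The order of \(\rho_{\max}\) is attained by a symmetric measure on at most \(4d\)
points.
\end{theorem}

The lower bound holds because any allocation can be improved by pooling its
constraints. Replacing the maximum of the \(\ip{a_j}y\) by a power sum gives a
convex body with comparable miscoverage and much smaller volume. For \(\xi>1\)
the natural power \(p\) is below one and would destroy convexity, which is why
the exponent stops at one.

The upper bound has two sources. Enclosing a convex body in a polytope with
\(O(d)\) faces can multiply its volume radius by \(d^{1/2}\). Dividing the
miscoverage among these faces multiplies it by a further \(d^\xi\). The theorem
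shows that both losses can occur at once, and that additional faces recover only
a factor of order \(\xi_0^{1/2}\) in the worst case. The extreme example puts its
mass on two suitably rotated orthonormal bases. Their convex hull is small, yet
every direction sees a fixed proportion of the mass.

For symmetric tails, then, the price can stay bounded only if \(\xi\log d\) does.
For fixed \(\xi\), a bounded price is possible exactly when
\(\gamma=O(d^{-\xi_0})\). Dominance of one tail over its opposite must strengthen
with the dimension if separate calibration is to remain inexpensive.

\subsection{The sharp constant for very heavy tails}

Suppose the coordinates of \(Y\) are independent, each with upper scale one and
lower scale \(\gamma\). The angular measure is then
\[
H_\gamma^{\rm ind}=\sum_{i=1}^d(\delta_{e_i}+\delta_{-\gamma e_i}),
\]
which belongs to \(\mathcal H_\gamma\). The \emph{simplex allocation} with
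parameter \(c\) assigns the fraction \(c\) to the upper tail of the sum of the
coordinates, and \((1-c)/d\) to the lower tail of each coordinate.

\begin{theorem}
\label{thm:sharp}
(i) If \(\xi\ge1\), every \(H\in\mathcal H_\gamma\) satisfies
\(\rho(H)\ge\gamma d/g^\ast(\gamma)\).

(ii) For \(H_\gamma^{\rm ind}\) and any \(\xi>0\), the simplex allocation
satisfies
\[
(\vol P_{\mathcal A}/\Vc)^{1/d}=g_{\gamma d}(c)/g^\ast(\gamma).
\]

(iii) Consequently, for \(\xi\ge1\),
\[
\frac{\gamma d}{g^\ast(\gamma)}\le\rho_{\min}\le\rho(H_\gamma^{\rm ind})
\le\frac{\gamma d}{g^\ast(\gamma)}\big\{1+(\gamma d)^{-1/(1+\xi)}\big\}^{1+\xi}.
\]
\end{theorem}

For fixed \(\xi\ge1\), the two outer bounds are asymptotically equal as
\(\gamma d\to\infty\). Independent coordinates are then the most favorable tails
in \(\mathcal H_\gamma\). For them, the best simplex allocation is asymptotically
optimal in volume radius among allocations with any number of directions. As an
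illustration, with 100 independent Cauchy coordinates the price lies between 25
and 30.25.

Part (ii) is the scalar allocation problem with \(\gamma\) replaced by
\(\gamma d\). Its solution is \(c=\{1+(\gamma d)^{1/(1+\xi)}\}^{-1}\). One face
controls all \(d\) upper tails, but each lower tail needs a face of its own. In
high dimension, almost all of the miscoverage therefore goes to the
\emph{lighter} tails, which reverses the scalar recommendation.

\subsection{The number of calibrated tails}

For balanced tails, the optimization over all polytopes reduces, up to a
constant, to maximizing one determinant. Let
\[
\Delta=\max\{|\det(b_1,\ldots,b_d)|:\Lambda(b_i)+\Lambda(-b_i)\le1
\text{ for all }i\}.
\]

\begin{theorem}
\label{thm:box}
For every \(H\in\mathcal H_\gamma\),
\[
\frac{\gamma\,\xi_0^{1/2}}{e^{1/2}(2e)^{\xi}}\;d^\xi\Delta^{-1/d}
\le\Vs^{1/d}\le2\,d^\xi\Delta^{-1/d}.
\]
The upper bound is the volume radius of the parallelepiped
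\(\{y:|\ip{b_i}y|\le d^\xi\text{ for all }i\}\) built on a maximizing basis.
\end{theorem}

For symmetric \(H\), this parallelepiped gives each of its \(2d\) tails the same
level. Equal-tail allocation thus loses only a dimension-free factor, provided
that the directions are well chosen.

\subsection{Elliptical and independent tails}

Call \(H\) elliptical if it is a linear image of the uniform measure on the unit
sphere.

\begin{proposition}
\label{prop:models}
Fix \(\xi>0\), and allow constants to depend on \(\xi\).

(i) For elliptical tails, \(\rho\) has order \(d^\xi\).

(ii) For \(H_1^{\rm ind}\), \(\rho\) has order \(\min(d,d^{\xi+1/2})\). The best
allocation over the coordinate directions has volume radius
\((d!)^{1/d}\Vc^{1/d}\). Equal allocation over the two tails of each row of the
discrete cosine transform has volume radius at most
\(2^{1/2}d^{\xi+1/2}\Vc^{1/d}\).

(iii) If \(\xi=1/2\), then in every dimension elliptical tails exactly minimize
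\(\rho\) among symmetric \(H\), and \(H_1^{\rm ind}\) exactly maximizes it.
\end{proposition}

With independent coordinates, the miss events of a coordinate rectangle are
asymptotically disjoint, so the union bound wastes no probability. The rectangle
nevertheless pays a factor of about \(d/e\). When \(\xi<1/2\), rotating the
directions gains a factor of order \(d^{1/2-\xi}\), even though the miss events
then overlap. Table~\ref{tab:exponents} collects the exponents.

\begin{table}[ht]
\caption{Exponent of \(d\) in the price for symmetric tails and fixed \(\xi\).}
\label{tab:exponents}
\centering
\begin{tabular}{lccc}
\toprule
Angular measure & \(\xi\le1/2\) & \(1/2\le\xi\le1\) & \(\xi\ge1\)\\
\midrule
Most favorable & \(\xi\) & \(\xi\) & \(1\)\\
Elliptical & \(\xi\) & \(\xi\) & \(\xi\)\\
Independent coordinates & \(\xi+1/2\) & \(1\) & \(1\)\\
Least favorable & \(\xi+1/2\) & \(\xi+1/2\) & \(\xi+1/2\)\\
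\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Separate calibration is free for an interval, but for balanced heavy tails its
price grows as a power of the dimension under every allocation. The cost comes
from requiring the directional levels to add up to \(\alpha\). A jointly
calibrated convex region avoids it, but its calibration guarantees only the
level \(\alpha\) for each supporting half-space. Where itemized guarantees are
needed, the choice of directions can change the exponent, while for balanced
tails the use of more than \(2d\) directions changes only the constant.

Theorems \ref{thm:range}--\ref{thm:box} hold in every dimension, but they concern
the limit \(\alpha\to0\), which Theorem~\ref{thm:limit} takes with \(d\) fixed. We
have not quantified the sample size needed as \(d\) grows, or the cost of
computing the empirical rule. The leading constants of \(\rho_{\max}\), and of
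\(\rho_{\min}\) for \(\xi<1\), are also left undetermined.

\section*{Supplementary Material}

\subsection*{S1. Results from convex geometry}

Let \(B\) be the Euclidean unit ball, and let \(K^\circ\) be the polar of \(K\).
For nonzero vectors \(a_1,\ldots,a_N\) spanning \(\R^d\), let
\(S(a)=\{y:|\ip{a_j}y|\le1\text{ for all }j\}\), so that \(S(a)\subset P(a)\).
Besides the theorems of Brunn--Minkowski, Blaschke and John, we use the
following.

\begin{enumerate}
\item[(F1)] \(\vol S(a)\ge2^d\det(\sum_ja_ja_j\T)^{-1/2}\) (Vaaler, 1979).

\item[(F2)] For \(p\ge1\),
\(\{\vol S(a)\}^{1/d}\ge p^{-1/2}(d/\sum_j|a_j|^p)^{1/p}\) (Ball and Pajor,
1990).

\item[(F3)] For \(p\ge1\) (Meyer and Pajor, 1988),
\[
\vol\Big\{y:\sum_j|\ip{a_j}y|^p\le1\Big\}
\le\frac{\Gamma(1+1/p)^d}{\Gamma(1+d/p)}\vol S(a).
\]

\item[(F4)] There is an invertible \(T\) such that \(Ta_j=\lambda_ju_j\), with
unit vectors \(u_j\), weights \(\lambda_j>0\) and
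\(\sum_j\lambda_ju_ju_j\T=I\) (Lewis, 1978). For such vectors and weights, and
any integrable \(f\ge0\), the Brascamp--Lieb inequality gives
\(\int\prod_jf(\ip{u_j}y)^{\lambda_j}dy\le(\int f)^d\) (Ball, 1991).

\item[(F5)] For \(M>d\), the largest proportion of the volume of a convex body
that is filled by an inscribed polytope with at most \(M\) vertices is smallest
for the ball (Macbeath, 1951).

\item[(F6)] For a symmetric convex body \(L\),
\(\kappa_1^d(\vol B)^2\le\vol L\,\vol L^\circ\le(\vol B)^2\), with
\(\kappa_1>0\) absolute (Bourgain and Milman, 1987, and the Blaschke--Santal\'o
inequality). For any convex body, \(\vol(K-K)\le4^d\vol K\) (Rogers and
Shephard, 1957).

\item[(F7)] There is an absolute \(\kappa_2>0\) and, for each \(d\), an
orthogonal matrix \(O\) with \(\|u\|_1+\|Ou\|_1\ge\kappa_2d^{1/2}|u|\) for all
\(u\) (Kashin, 1977).

\item[(F8)] A symmetric convex body whose smallest enclosing ellipsoid is \(B\)
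has volume at least \(2^d/d!\) (Barthe, 1998).
\end{enumerate}

By homogeneity, the two optimal volumes can be written without constraints:
\begin{equation}
\label{eq:homog}
\Vs^{p/d}=\inf_a\{\vol P(a)\}^{p/d}\sum_j\Lambda(a_j),\qquad
\Vc^{p/d}=\inf_K(\vol K)^{p/d}\,\nu(K^{\rm c}).
\end{equation}

\subsection*{S2. Proof of Theorem \ref{thm:limit}}

Let \(\nu_n(A)\) be the number of fitting observations in \(U(\alpha)A\), divided
by \(n\alpha\). For a continuity set \(A\) bounded away from the origin, its mean
tends to \(\nu(A)\) and its variance to zero. If \(|u-u_0|\le\delta\) and
\(t>0\), the half-space \(\{\ip uy>t\}\) lies between the two sets
\(\{\ip{u_0}y\pm\delta|y|>t\}\). By homogeneity these are continuity sets, with
measures \(t^{-p}\int(\ip{u_0}\theta\pm\delta|\theta|)_+^p\,dH\).

A finite bracketing now shows that \(\nu_n\{\ip uy>t\}\to\{s(u)/t\}^p\) in
probability, uniformly over unit \(u\) and over \(t\) in compact subsets of
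\((0,\infty)\). The same holds for the calibration sample. Inverting, we find
that for any \(\eta>0\) and \(\varepsilon\in(0,1/2)\), with probability tending
to one,
\begin{equation}
\label{eq:unif}
1-\varepsilon\le\frac{\widehat q(u,c)}{U(\alpha)s(u)c^{-\xi}}
\le\frac{\widehat t(u,c)}{U(\alpha)s(u)c^{-\xi}}\le1+\varepsilon
\qquad(|u|=1,\ \eta\le c\le1).
\end{equation}

Divide all regions by \(U(\alpha)\), and let \(r=\min_{|u|=1}s(u)/2>0\). There is
an \(R\) such that every convex set that contains \(rB\) and has volume at most
\(\Vs+1\) lies in \(RB\). Take \(\eta<1\) so small that \(r\eta^{-\xi}>R\), and
work on the event \eqref{eq:unif}.

Thresholds decrease in \(c\). Hence every fitted or calibrated region contains
\(rB\), and each half-space with \(c_j<\eta\) contains \(r\eta^{-\xi}B\). If the
region has volume at most \(\Vs+1\), it lies in \(RB\), and by convexity deleting
these half-spaces does not change it. Let \(\mathcal A'\) be the allocation that
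remains. The region then contains \((1-\varepsilon)P_{\mathcal A'}\), so its
volume is at least \((1-\varepsilon)^d\Vs\). This proves the lower bound in (i).

For the empirical rule, fix an allocation whose limiting volume is less than
\(\Vs+\varepsilon\), and take \(\eta\) smaller than all its fractions. The
candidates that converge to it eventually have fitted volume at most
\(v=(1+\varepsilon)^d(\Vs+\varepsilon)\), and so does the selected allocation
\(\mathcal A\). For small \(\varepsilon\) we have \(v\le\Vs+1\), and the preceding
paragraph gives \((1-\varepsilon)^d\vol P_{\mathcal A'}\le v\). By
\eqref{eq:unif}, the calibrated region lies in
\((1+\varepsilon)P_{\mathcal A'}\). Letting \(\varepsilon\downarrow0\) completes
(i).

For (ii), if \(\nu(K^{\rm c})\le1\), then \((1+\varepsilon)U(\alpha)K\) eventually
has probability at least \(1-\alpha\). This gives the upper bound. Conversely,
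let \(U(\alpha)C_\alpha\) be closed convex sets with probability at least
\(1-\alpha\) and with \(\vol C_\alpha\) bounded. Eventually
\(C_\alpha\supset rB\). Otherwise \(C_\alpha\) would be disjoint from a half-space
\(\{\ip uy>r\}\), whose rescaled probability is at least
\(\{2^p-o(1)\}\alpha\), uniformly in \(u\), by the same bracketing.

The sets \(C_\alpha\) are therefore uniformly bounded, and any sequence of them
has a subsequence converging to a convex body \(K\supset rB\). Along it,
\(C_\alpha\subset(1+\varepsilon)K\) eventually, so
\(\nu[\{(1+\varepsilon)K\}^{\rm c}]\le1\). Hence
\(\lim\vol C_\alpha=\vol K\ge\Vc\). \qed

\subsection*{S3. Three volume inequalities}

The first lemma is the one-sided inequality behind the sharp constant.

\begin{lemma}
\label{lem:entropy}
Let \(a_j=\lambda_ju_j\), with unit vectors \(u_j\), weights \(\lambda_j>0\) and
\(\sum_j\lambda_ju_ju_j\T=I\). Then \(\vol P(a)\ge e^d\).
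\end{lemma}

\begin{proof}
We may assume that \(P(a)\) is bounded, so that \(N>d\). The hypothesis gives
\(\lambda_j\le1\) and \(\sum_j\lambda_j=d\). Let \(G_1,\ldots,G_N\) be independent
gamma variables, where \(G_j\) has shape \(1/\lambda_j\) and variance one. Its
mean is then \(\lambda_j^{-1/2}\).

The matrix \(A\) with rows \(\lambda_j^{1/2}u_j\T\) has orthonormal columns. Put
\(F(t)=\vol\{y:Ay\le t\}\) for \(t\in\R^N\). Then \(F(\E G)=\vol P(a)\), and
\(\log F\) is concave on the positive orthant by the Brunn--Minkowski inequality.

Let \(Z\) be the projection of \(G\) on the orthogonal complement of the range of
\(A\). It has dimension \(N-d\) and identity covariance, so its differential
entropy is at most \(\tfrac12(N-d)\log(2\pi e)\). Given \(Z\), the vector \(G\)
lies in the intersection of \(Z+A\R^d\) with the nonnegative orthant. This set has
\(d\)-dimensional volume \(F(Z)=F(G)\). The chain rule for entropy and Jensen's
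inequality give
\[
\sum_jh(G_j)\le\tfrac12(N-d)\log(2\pi e)+\E\log F(G)
\le\tfrac12(N-d)\log(2\pi e)+\log\vol P(a).
\]
Let \(D(x)\) be \(\tfrac12\log(2\pi e)\) minus the entropy of a gamma variable
with shape \(x\) and variance one. We have shown that
\begin{equation}
\label{eq:entropy}
\log\vol P(a)\ge\tfrac d2\log(2\pi e)-\sum_jD(1/\lambda_j).
\end{equation}

The entropy of this gamma variable is
\(x+\log\Gamma(x)+(1-x)(\log\Gamma)'(x)-\tfrac12\log x\). Binet's formula reads
\[
\log\Gamma(x)=(x-\tfrac12)\log x-x+\tfrac12\log(2\pi)+\mu(x),\qquad
\mu(x)=2\int_0^\infty\frac{\arctan(t/x)}{e^{2\pi t}-1}\,dt .
\]
Substitution gives \(D(x)=1/(2x)-\mu(x)+(x-1)\mu'(x)\). The integral shows that
\(\mu\) decreases and that \(x\mu(x)\) increases. Hence, for \(x\ge1\),
\[
xD(x)\le\tfrac12-x\mu(x)\le\tfrac12-\mu(1)=D(1)=\tfrac12\log(2\pi e)-1 .
\]
It follows that \(\sum_jD(1/\lambda_j)\le dD(1)\), and the right side of
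\eqref{eq:entropy} is at least \(d\).
\end{proof}

The other two lemmas are consequences of known results, in the form that we
need.

\begin{lemma}
\label{lem:few}
For every \(p=1/\xi>0\),
\(\{\vol P(a)\}^{1/d}\ge\xi_0^{1/2}\{d/(e\sum_j|a_j|^p)\}^\xi\). In particular,
if \(s(u)\ge\sigma|u|\) for all \(u\), then
\(\Vs^{1/d}\ge\sigma\xi_0^{1/2}(d/e)^\xi\).
\end{lemma}

\begin{proof}
For \(p\ge2\), apply (F2). For \(p\le2\), the Cauchy--Binet formula and Hadamard's
inequality give
\[
\det\sum_ja_ja_j\T\le\sum_{|J|=d}\prod_{j\in J}|a_j|^2
\le\Big(\sum_{|J|=d}\prod_{j\in J}|a_j|^p\Big)^{2\xi}
\le\Big\{\frac{(\sum_j|a_j|^p)^d}{d!}\Big\}^{2\xi}.
\]
Now use (F1) and \(d!\ge(d/e)^d\). For the last claim, the constraint
\(\sum_j\Lambda(a_j)\le1\) forces \(\sum_j|a_j|^p\le\sigma^{-p}\).
\end{proof}

\begin{lemma}
\label{lem:enclose}
Let \(1\le k\le d\) be an integer and \(\ell=\lceil d/k\rceil\). Every convex body
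\(K\) containing the origin lies in a polytope \(P\) with at most \(2\ell5^k\)
facets and \((\vol P/\vol K)^{1/d}\le8\ell^{1/2}/\kappa_1\).
\end{lemma}

\begin{proof}
Split the coordinates into \(\ell\) blocks of size at most \(k\). The unit sphere
of each block has a \(1/2\)-net with at most \(5^k\) points, and the convex hull
of this net contains the ball of radius \(1/2\) in that block. The convex hull of
all the nets is inscribed in \(B\) and contains \((2\ell^{1/2})^{-1}B\).

Let \(L=K-K\), which contains \(K\). By (F5), \(L^\circ\) contains a polytope
\(Q\) with at most \(\ell5^k\) vertices and
\(\vol Q\ge(2\ell^{1/2})^{-d}\vol L^\circ\). Let \(P\) be the polar of the convex
hull of \(Q\cup(-Q)\). It contains \(L\) and has at most \(2\ell5^k\) facets. By
(F6),
\[
\vol P\le\frac{(\vol B)^2}{\vol Q}\le(2\ell^{1/2}/\kappa_1)^d\vol L
\le(8\ell^{1/2}/\kappa_1)^d\vol K.\qedhere
\]
\end{proof}

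\subsection*{S4. Proof of Theorem \ref{thm:sharp}}

(i) Let \(P(a)\) be bounded, with \(\sum_j\Lambda(a_j)\le1\). For \(\beta>0\), put
\(\psi(x)=x_++\beta x_-\), where \(x_-=(-x)_+\). Let \(K\) be the convex body with
gauge \(\|y\|_K=\sum_j\psi(\ip{a_j}y)\).

The ratio \(\vol P(a)/\vol K\) is unchanged when one invertible map is applied to
all the \(a_j\), so we may compute it in the position of (F4). There,
Lemma~\ref{lem:entropy} gives \(\vol P(a)\ge e^d\), and the Brascamp--Lieb
inequality gives
\[
d!\,\vol K=\int e^{-\|y\|_K}dy
=\int\prod_j\big\{e^{-\psi(\ip{u_j}y)}\big\}^{\lambda_j}dy\le(1+1/\beta)^d .
\]
Since \(d!\,e^d\ge d^d\), in any position we have
\(\{\vol P(a)/\vol K\}^{1/d}\ge d/(1+1/\beta)\).

Return to the original coordinates. Because \(p\le1\) and
\(\Lambda(-a_j)\le\gamma^{-p}\Lambda(a_j)\),
\[
\nu(K^{\rm c})\le\sum_j\{\Lambda(a_j)+\beta^p\Lambda(-a_j)\}
\le1+(\beta/\gamma)^p .
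\]
Combining this with \eqref{eq:homog} yields
\[
\{\vol P(a)/\Vc\}^{1/d}\ge
\frac{d}{(1+1/\beta)\{1+(\beta/\gamma)^p\}^\xi}.
\]
For \(\beta=\gamma\{c/(1-c)\}^\xi\), the denominator equals
\(g_\gamma(c)/\gamma\). Minimizing it over \(c\), and taking the infimum over
\(a\), proves (i).

(ii) Suppose \(K\) meets the \(i\)th axis in \([-t_i',t_i]\), and put
\(w_i=t_i^{-p}+(\gamma/t_i')^p\). Then \(\nu(K^{\rm c})=\sum_iw_i\), and
\(t_i+t_i'\ge w_i^{-\xi}g^\ast(\gamma)\) by \eqref{eq:g}. The body contains the
convex hull of these segments, which has volume \(\prod_i(t_i+t_i')/d!\). If
\(\sum_iw_i\le1\), then \(\prod_iw_i\le d^{-d}\). All these inequalities can be
equalities at once, so
\begin{equation}
\label{eq:indep}
\Vc=\{d^\xi g^\ast(\gamma)\}^d/d!.
\end{equation}
We have \(\Lambda(-e_i)=\gamma^p\) and \(\Lambda(e_1+\cdots+e_d)=d\). The simplex
allocation therefore has the limiting region
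\[
y_i\ge-\gamma\{d/(1-c)\}^\xi\quad(i\le d),\qquad\sum_iy_i\le(d/c)^\xi .
\]
Its volume is \(\{d^\xi g_{\gamma d}(c)\}^d/d!\), which proves (ii).

(iii) Combine (i) and (ii) with
\(g^\ast(\gamma d)=\gamma d\{1+(\gamma d)^{-1/(1+\xi)}\}^{1+\xi}\). \qed

\subsection*{S5. Proof of Theorem \ref{thm:range}}

\emph{The values form an interval.} The class \(\mathcal H_\gamma\) is convex.
Along a segment in it, each expression in \eqref{eq:homog} is an infimum of affine
functions. It is thus concave and upper semicontinuous on a closed interval, and
hence continuous. Both expressions are positive, because \(\nu(K^{\rm c})\le1\)
forces \(K\supset rB\), with \(r\) as in S2. So \(\rho\) is continuous along
segments.

\emph{The lower endpoint for \(\xi\ge1\).} Since
\(1\le g^\ast(x)\le2^\xi(1+x)\) and \(\rho\ge1\), Theorem~\ref{thm:sharp} gives
\[
\max(1,2^{-1-\xi}\gamma d)\le\rho_{\min}\le2^\xi(1+\gamma d).
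\]

\emph{The lower endpoint for \(\xi<1\).} Given a bounded \(P(a)\) with
\(\sum_j\Lambda(a_j)\le1\), let \(K=\{y:\sum_j|\ip{a_j}y|^p\le1\}\). This body is
convex, and
\(\nu(K^{\rm c})=\sum_j\{\Lambda(a_j)+\Lambda(-a_j)\}\le2\gamma^{-p}\). Apply
(F3) and \eqref{eq:homog}, together with \(\Gamma(1+\xi)\le1\),
\(\Gamma(1+x)\ge(x/e)^x\) and \(\xi^\xi\ge e^{-1/e}\). This gives
\[
\rho\ge\gamma2^{-\xi}\Gamma(1+d\xi)^{1/d}\ge\gamma\{d\xi/(2e)\}^\xi
\ge\gamma d^\xi/8 .
\]

For a matching example, let \(\Theta\) be uniform on \([0,1]^d\), and let \(H\) be
the sum of the laws of \(\Theta\) and \(-\gamma\Theta\). Then
\(\Lambda(a)=\E\ip a\Theta_+^p+\gamma^p\E\ip a\Theta_-^p\), so
\(H\in\mathcal H_\gamma\). Also \(\Lambda(-e_i)\le\gamma^p\) and
\(\Lambda(e_1+\cdots+e_d)\le d^p\). The simplex allocation with \(c=1/2\) has
volume at most \(\{2^\xi d(1+\gamma d^\xi)\}^d/d!\), and therefore
\(\Vs^{1/d}\le2^\xi e(1+\gamma d^\xi)\).

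If \(\nu(K^{\rm c})\le1\), then \(\E\|\Theta\|_K^p\le1\). By Markov's inequality,
\(2^\xi K\) contains at least half of the unit cube, so
\(\Vc^{1/d}\ge2^{-1-\xi}\). Hence \(\rho\le2e4^\xi(1+\gamma d^\xi)\).

\emph{The upper bound on \(\rho_{\max}\).} Let \(\nu(K^{\rm c})\le1\), and apply
Lemma~\ref{lem:enclose} with \(k=\min(d,\lceil1/\xi\rceil)\). Write the resulting
polytope as \(P(a)\). Each half-space \(\{\ip{a_j}y>1\}\) is disjoint from \(K\),
so \(\Lambda(a_j)\le1\) and \(\sum_j\Lambda(a_j)\le2\ell5^k\). By
\eqref{eq:homog},
\[
\rho\le(2\ell5^k)^\xi\,8\ell^{1/2}/\kappa_1 .
\]
The bound follows because \(\ell\le d\), \(k\xi\le1+\xi\) and
\(\ell\le2(1+d\xi_0)\).

\emph{The lower bound on \(\rho_{\max}\).} With \(O\) as in (F7), let \(H\) be the
law of a vector \(\Theta\) drawn uniformly from the list of \(4d\) unit vectors
\(\pm e_i\), \(\pm O\T e_i\). This measure is symmetric. For a unit vector \(u\),
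the variable \(X=d^{1/2}|\ip u\Theta|\) has \(\E X\ge\kappa_2/2\) and
\(\E X^2=1\). The Paley--Zygmund inequality gives
\(\pr(X\ge\kappa_2/4)\ge\kappa_2^2/16\), and so
\[
s(u)=\big(\tfrac12\E|\ip u\Theta|^p\big)^\xi
\ge(\kappa_2^2/32)^\xi\,\kappa_2/(4d^{1/2}).
\]
Lemma~\ref{lem:few} then gives
\(\Vs^{1/d}\ge C^{-1-\xi}\xi_0^{1/2}d^{\xi-1/2}\) for an absolute constant \(C\).

The convex hull \(K\) of the \(4d\) vectors has \(\nu(K^{\rm c})\le1\). It is
covered by the simplices spanned by the origin and \(d\) of these vectors, each of
volume at most \(1/d!\). Hence
\(\Vc\le\binom{4d}{d}/d!\le(4e^2/d)^d\), and
\[
\rho\ge(4e^2)^{-1}C^{-1-\xi}d^\xi(d\xi_0)^{1/2}.
\]
This is the claim when \(d\xi_0\ge1\). When \(d\xi_0<1\), we have
\(d^\xi\le d^{1/d}\le e^{1/e}\), and the bound \(\rho\ge1\) suffices. \qed

\subsection*{S6. Proof of Theorem \ref{thm:box}}

The parallelepiped has normals \(\pm d^{-\xi}b_i\), whose values of \(\Lambda\)
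add up to at most one. Its volume is \((2d^\xi)^d/\Delta\), which gives the upper
bound.

For the lower bound, we use a determinant estimate in John's position, as in
Pe{\l}czy\'nski and Szarek (1991). Let \(P(a)\) be bounded, with
\(\sum_j\Lambda(a_j)\le1\). Put \(w_j=\Lambda(a_j)+\Lambda(-a_j)\) and
\(v_j=w_j^{-\xi}a_j\). Then \(\sum_jw_j\le2\gamma^{-p}\), and any \(d\) of the
\(v_j\) have determinant at most \(\Delta\) in absolute value.

Let \(T\) map the smallest ellipsoid containing all \(\pm v_j\) onto \(B\). By
John's theorem, \(\sum_j\lambda_j(Tv_j)(Tv_j)\T=I\) for some \(\lambda_j\ge0\)
with sum \(d\). The Cauchy--Binet formula gives
\(1\le(\Delta\det T)^2d^d/d!\), so \(|\det T|\ge e^{-d/2}/\Delta\). Since
\(|Tv_j|\le1\), we have \(\sum_j|Ta_j|^p\le2\gamma^{-p}\). Applying
Lemma~\ref{lem:few} to the vectors \(Ta_j\) gives
\[
\{\vol P(a)\}^{1/d}=\{|\det T|\vol P(Ta)\}^{1/d}
\ge e^{-1/2}\Delta^{-1/d}\,\gamma\xi_0^{1/2}\{d/(2e)\}^\xi .
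\]
Taking the infimum over \(a\) completes the proof. \qed

\subsection*{S7. Proof of Proposition \ref{prop:models}}

(i) Take \(H\) to be the uniform probability measure on the sphere. If
\(\nu(K^{\rm c})\le1\), Jensen's inequality gives
\(\vol K/\vol B=\int\|\theta\|_K^{-d}dH\ge1\). So \(\Vc=\vol B\), whose \(d\)th
root has order \(d^{-1/2}\). Next, \(s(u)=\sigma|u|\), where \(d^{1/2}\sigma\)
converges to a positive Gaussian moment as \(d\to\infty\). Lemma~\ref{lem:few},
and the cube with equal allocation, give
\[
\sigma\xi_0^{1/2}(d/e)^\xi\le\Vs^{1/d}\le2\sigma(2d)^\xi .
\]

(ii) Here \(s(u)=\|u\|_p\ge\min(1,d^{\xi-1/2})|u|\). The lower bound on \(\rho\)
follows from Lemma~\ref{lem:few} and \eqref{eq:indep}. The computation leading to
\eqref{eq:indep} also shows that the best coordinate rectangle has volume
\(d!\,\Vc\), with all sides equal to \(2(2d)^\xi\).

The orthogonal cosine transform has entries bounded by \((2/d)^{1/2}\), so each of
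its rows has \(s(u)\le2^{1/2}d^{\xi-1/2}\). The sides of the rotated rectangle are
those of the coordinate rectangle multiplied by \(s(u)\). Since
\((d!)^{1/d}\le d\), these two rectangles give the upper bounds.

(iii) For symmetric \(H\) and \(p=2\), we have \(\Lambda(a)=a\T\Sigma a/2\), where
\(\Sigma=\int\theta\theta\T dH\). After a linear map, \(\Sigma=I/d\), and then
\(\Vs\) does not depend on \(H\). It remains to show that
\(2^d/d!\le\Vc\le\vol B\). By part (i) and \eqref{eq:indep}, the right and left
bounds are attained by the uniform measure and by \(H_1^{\rm ind}/(2d)\),
respectively.

The right bound holds because \(\nu(B^{\rm c})=\operatorname{tr}\Sigma=1\). For
the left bound, let \(\nu(K^{\rm c})\le1\). Replacing \(\|y\|_K^2\) by
\((\|y\|_K^2+\|-y\|_K^2)/2\) preserves \(\nu(K^{\rm c})\). By convexity of
\(x\mapsto x^{-d/2}\), it does not increase the volume. We may therefore assume
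that \(K\) is symmetric.

Let \(T\) map the smallest ellipsoid containing \(K\) onto \(B\). Then
\(|T\theta|\le\|\theta\|_K\), so \(\operatorname{tr}(TT\T)/d\le1\) and
\(|\det T|\le1\). By (F8), \(\vol K\ge\vol(TK)\ge2^d/d!\). \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Ambrus, G. and G\'argy\'an, B. (2026). Minimal central slices of the regular
simplex. arXiv:2609.12714.

Ball, K. (1991). Volume ratios and a reverse isoperimetric inequality.
\emph{J. London Math. Soc.} 44, 351--359.

Ball, K. and Pajor, A. (1990). Convex bodies with few faces. \emph{Proc. Amer.
Math. Soc.} 110, 225--231.

Barthe, F. (1998). On a reverse form of the Brascamp--Lieb inequality.
\emph{Invent. Math.} 134, 335--361.

Barvinok, A. and Hartigan, J. A. (2010). Maximum entropy Gaussian approximations
for the number of integer points and volumes of polytopes. \emph{Adv. Appl.
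Math.} 45, 252--289.

Barvinok, A. and Rudelson, M. (2021). A quick estimate for the volume of a
polyhedron. arXiv:2112.06322.

Bourgain, J. and Milman, V. D. (1987). New volume ratio properties for convex
symmetric bodies in \(\R^n\). \emph{Invent. Math.} 88, 319--340.

Braun, S., Aolaritei, L., Jordan, M. I. and Bach, F. (2025). Minimum volume
conformal sets for multivariate regression. arXiv:2503.19068.

Calafiore, G. C. (2026). Conformal prediction and scenario optimization bridge:
discarded constraints and modular risk allocation. arXiv:2603.19396.

Cuonzo, S. and Deliu, N. (2026). Conformal prediction intervals with
tail-specific guarantees. arXiv:2606.18199.

Dheur, V., Fontana, M., Estievenart, Y., Desobry, N. and Ben Taieb, S. (2025). A
unified comparative study with generalized conformity scores for multi-output
conformal regression. arXiv:2501.10533.

Fan, Y. and Sesia, M. (2025). Interpretable multivariate conformal prediction
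with fast transductive standardization. arXiv:2512.15383.

He, Y. and Einmahl, J. H. J. (2017). Estimation of extreme depth-based quantile
regions. \emph{J. R. Statist. Soc. B} 79, 449--461.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of
smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41, 334--351.

Kong, L. and Mizera, I. (2012). Quantile tomography: using quantiles with
multivariate data. \emph{Statist. Sinica} 22, 1589--1610.

Lewis, D. R. (1978). Finite dimensional subspaces of \(L_p\). \emph{Studia Math.}
63, 207--212.

Macbeath, A. M. (1951). An extremal property of the hypersphere. \emph{Proc.
Cambridge Philos. Soc.} 47, 245--247.

Meyer, M. and Pajor, A. (1988). Sections of the unit ball of \(\ell_p^n\).
\emph{J. Funct. Anal.} 80, 109--123.

Pe{\l}czy\'nski, A. and Szarek, S. J. (1991). On parallelepipeds of minimal
volume containing a convex symmetric body in \(\R^n\). \emph{Math. Proc.
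Cambridge Philos. Soc.} 109, 125--148.

Resnick, S. I. (2007). \emph{Heavy-Tail Phenomena}. Springer.

Rogers, C. A. and Shephard, G. C. (1957). The difference body of a convex body.
\emph{Arch. Math.} 8, 220--233.

Stankevi\v{c}i\=ut\.e, K., Alaa, A. M. and van der Schaar, M. (2021). Conformal
time-series forecasting. \emph{Advances in Neural Information Processing
Systems} 34.

Tang, C. (2024). Simplex slicing: an asymptotically-sharp lower bound.
arXiv:2403.13224.

Vaaler, J. D. (1979). A geometric inequality with applications to linear forms.
\emph{Pacific J. Math.} 83, 543--553.

Vovk, V., Gammerman, A. and Shafer, G. (2005). \emph{Algorithmic Learning in a
Random World}. Springer.

Wang, T. (2026). Geometry of tail allocation in conformal prediction intervals.
arXiv:2604.25202.

\endgroup

\end{document}
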